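\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Topk}{\mathrm{Top}_k}
\newcommand{\Mo}{\mathrm{Mo}}
\newcommand{\conv}{\mathrm{conv}}

\title{Efficient Approximation Schemes for Non-Adaptive Stochastic Top-$k$ Sum under Packing and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
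\maketitle

\begin{abstract}
Given $n$ independent nonnegative discrete random variables, we must commit to a feasible subset that maximizes the expected sum of its $k$ largest values.
Liu (2026) gave a PTAS for every $k$ under a fixed number $d$ of packing constraints.
Its analysis gives time $n^{O(1/\eps^{26})}$ in the worst case over $k$, even for $d=1$.
We reduce the exponent to $O(1)$ for $d=1$, to $1/(2\eps)+O(1)$ for $d=2$, to $3/(4\eps)+O(1)$ for $d=3$, and to at most $(d+2)/(4\eps)+O(d)$ in general.
For every $d\ge3$ the coefficient of $1/\eps$ is smaller than that of the recent scheme of Bringmann, Kulik and W\k{e}grzycki for deterministic $d$-dimensional knapsack, which is a special case.
At twice the exponent, the solution can also be required to be independent in a matroid or, with randomization, to be a matching or independent in two matroids.
Each of these families therefore has an EPTAS, even together with a knapsack constraint.
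For a matroid and two knapsack constraints our exponent $1/\eps+O(1)$ is unconditionally optimal in the oracle model.
For knapsack and for paths in a DAG we obtain time $2^{\tilde O(1/\sqrt\eps)}$ times a fixed polynomial, for every $k$.
On exact-sum families the exponent drops from $O(1/\eps^6)$ to $\tilde O(1/\sqrt\eps)$.
\end{abstract}

\section{Introduction}

An advertising platform with $k$ identical slots must shortlist bidders before it sees any bid.
Bidder $i$ has a value $X_i$ drawn independently from a known law.
Processing a bidder consumes resources, and contracts may impose quotas, so only the shortlists in a family $\F\subseteq2^{[n]}$ are allowed.
The welfare of a shortlist $S$ is $\Topk(S)$, the sum of the $k$ largest values in $S$, or of all its values if $|S|<k$.
Put
\[
V(S)=\E[\Topk(S)],\qquad \OPT=\max_{S\in\F}V(S).
\]

The main theorem of Liu~\cite{liu} is a PTAS for every $k$ when $\F$ is defined by $d$ packing inequalities.
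The scheme describes a set by an additive signature, enumerates the items that are large in that signature, and rounds an LP for the rest.
Enumeration dominates the running time.
For fixed $d$, the parameters in that proof give exponent $O(\eps^{-8})$ at $k=1$ and $O(\eps^{-26})$ at $k=\Theta(\eps^{-2})$.
Liu excludes an EPTAS for $d=2$ unless $W[1]=FPT$.
This leaves open the case $d=1$, the size of the exponent for $d\ge2$, and constraints such as general matroids.
Liu also asks which exact-sum families, such as paths and matchings, have an EPTAS.

We show that the randomness in the objective adds only a constant to the exponent of $n$.
Brute force over the whole ground set is needed only for items whose cost must be exact in two constraints at once, and there are few such items.

\paragraph{Contributions.}
All results hold for every $k\ge1$, and no constraint is violated.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
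\item On $d$-dimensional packing families we give a deterministic scheme with exponent $\kappa_d/(2\eps)+O(d)$, where $\kappa_1=0$, $\kappa_2=1$, and $\kappa_d=\min\{d-\frac32,\frac d2+1\}$ for $d\ge3$ (Theorem~\ref{thm:packing}).
\item With an additional matroid, matroid-intersection or matching constraint, the exponent is $\kappa_d/\eps+O(d)$. For $d=1$ this is an EPTAS (Theorem~\ref{thm:side}).
\item For knapsack and budgeted DAG paths the dependence on $\eps$ is $2^{\tilde O(1/\sqrt\eps)}$. On exact-sum families the exponent is $\tilde O(1/\sqrt\eps)$. Both bounds also hold for minimization (Theorem~\ref{thm:paths}).
\item For a matroid and $d=2$, every algorithm needs $\Omega(n^{1/\eps-3})$ independence queries (Theorem~\ref{thm:limits}).
\end{enumerate}
The appendix contains the proofs.

\section{Related work}

\paragraph{Expected maxima and Top-$k$ sums.}
For $k=1$, Chen et al.~\cite{chen} gave a PTAS, and EPTASes under a cardinality constraint appear in~\cite{mehta,segev}.
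Segev and Singla~\cite{segev} outline an extension to the Top-$k$ sum, again under cardinality.
Gravin, Xu and Zhou~\cite{gravin} give a PTAS for position auctions under cardinality, and propose matroids, matchings and matroid intersections as a next step.
The closest work is~\cite{liu}.
From it we take the plan of realizing an additive signature, the split at $k\approx\eps^{-2}$, and the leave-one-out argument for large $k$.

\paragraph{Multidimensional knapsack.}
Deterministic values with $k=n$ give $d$-dimensional knapsack.
The classical schemes have exponent about $d/\eps$~\cite{frieze,caprara}.
Bringmann, Kulik and W\k{e}grzycki~\cite{bkw} reach $(d-1)/(2\eps)+O(d)$ and relate the case $d=2$ to $m$-SUM.
We use two ideas from that work: one constraint can be handled without loss, and the enumeration can be done by meet in the middle.
Our further saving comes from letting that constraint depend on the item.

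\paragraph{Budgeted matroids and matchings.}
For linear objectives and one budget, Doron-Arad, Kulik and Shachnai~\cite{dks1,dks2} obtained EPTASes by confining the valuable items to a small representative set.
We follow this strategy, using the branching construction of Huang and Ward~\cite{hw}.
The remaining items are rounded with results from~\cite{gz,cvz}.
Our oracle bound adapts the hidden-basis matroids of~\cite{dks3}.

\paragraph{Moment matching.}
Daskalakis and Papadimitriou~\cite{dp} showed that logarithmically many power sums nearly determine a Poisson-binomial law.
Robust versions were proved by Fourier methods in~\cite{dkst}.
Lemma~\ref{lem:moment} is a variant of these results.

\section{Technical overview}

\paragraph{A short signature.}
The objective is an integral over thresholds.
We cut the threshold axis into cells and average each survival function over each cell.
The error in a cell is at most the product of its width, the change in the expected number of items above the threshold, and the change in a tail probability.
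We can make the first two factors small, and the third telescopes.
Thus $\tilde O(1/\sqrt\eps)$ cells suffice, and each is described by $O(\log(1/\eps))$ power sums.

\paragraph{Replacing enumeration by exchange.}
An optimum has $\poly(d/\eps)$ items with a large signature.
With one budget, each can be exchanged for a cheapest available item with nearly the same signature.
With several budgets, we first discard a set $J$ of small value.
In each constraint this frees enough capacity to round every cost that is at most the largest cost in $J$.
An item whose cost can be rounded in all constraints but one can again be exchanged, by minimizing the remaining cost.

\paragraph{Choosing what to discard.}
Sort the items by decreasing cost in each constraint.
If $J$ is sampled at rate $\eps$, about $1/\eps$ items precede $J$ in each order.
An item must be enumerated only if it precedes $J$ in two orders, which leaves about $d/(2\eps)$ items.
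For pure packing, meet in the middle halves the exponent again.

\section{Model and main theorems}

The laws are given as finite lists of rational atoms and masses.
The integer $k$ is part of the input, and $|I|\ge n\ge2$ denotes the input length.
For vectors $y_i$ indexed by items, write $y(S)=\sum_{i\in S}y_i$ and $y(x)=\sum_ix_iy_i$.
Logarithms are to base two.

\begin{problem}\label{pr}
Given the laws, $\F$, $k$ and $\eps\in(0,1/2)$, find $S\in\F$ with $V(S)\ge(1-\eps)\OPT$.
The minimization version asks for $V(S)\le(1+\eps)\min_{S'\in\F}V(S')$.
\end{problem}

\begin{definition}[Families]
A \emph{$d$-dimensional packing family} is $\{S:a(S)\le b\}$, where $a_i,b\in\mathbb Z_{\ge0}^d$ are written in binary and $a_{li}$ is coordinate $l$ of $a_i$.
A \emph{side constraint} $\M$ is the family of independent sets of a matroid, of common independent sets of two matroids, or of matchings in a graph.
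Matroids are given by independence oracles.
A family is \emph{exact-sum}~\cite{liu} if, for integer weights of magnitude $U$, a member of prescribed total weight can be found or ruled out in time $\poly(|I|,U)$.
\end{definition}

Throughout,
\[
\kappa_1=0,\qquad\kappa_2=1,\qquad\kappa_d=\min\{d-\tfrac32,\ \tfrac d2+1\}\quad(d\ge3).
\]

\begin{theorem}[Packing]\label{thm:packing}
On $d$-dimensional packing families, Problem~\ref{pr} can be solved deterministically in time
\[
2^{\poly(d/\eps)}\,|I|^{O(d)}\,n^{\kappa_d/(2\eps)}.
\]
\end{theorem}

\begin{theorem}[Packing with a side constraint]\label{thm:side}
If $\F=\{S\in\M:a(S)\le b\}$ with $d$ packing inequalities, Problem~\ref{pr} can be solved in time
\[
2^{\poly(d/\eps)}\,|I|^{O(d)}\,n^{\kappa_d/\eps}.
\]
For a matroid the algorithm is deterministic.
Otherwise it always returns a feasible set and succeeds with probability at least $2/3$.
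\end{theorem}

\begin{theorem}[Paths and exact-sum]\label{thm:paths}
Let $\Xi=(1+\eps^{-1/2}k^{-1/4})\log^4(1/\eps)$.
Both versions of Problem~\ref{pr} can be solved
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item deterministically in time $2^{O(\Xi)}\poly(|I|)$, if $\F$ consists of the source--sink paths of a DAG that satisfy one linear inequality;
\item in time $n^{O(\Xi)}\poly(|I|)$, if $\F$ is exact-sum.
\end{enumerate}
\end{theorem}

\section{Preliminaries}

Let $N(p)$ be a sum of independent Bernoulli variables with parameters $p_i$, and put
\[
f(p)=\E[\min(k,N(p))],\qquad \psi(p)=\Pr[N(p)\ge k]+\Pr[N(p)\ge k+1].
\]
The function $f$ is multilinear, and $\partial_if(p)$ is the probability that the other variables sum to less than $k$.
This derivative is nonincreasing in $p$.

Write $p_i(t)=\Pr[X_i>t]$ and $p_i(t-)=\Pr[X_i\ge t]$.
Let $p_S(t)=(p_i(t))_{i\in S}$ and $\mu_S(t)=\sum_{i\in S}p_i(t)$.
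Counting the $k$ largest values level by level gives
\begin{equation}\label{eq:cake}
V(S)=\int_0^\infty f(p_S(t))\,dt .
\end{equation}
Hence $V$ is monotone and submodular, and can be evaluated in polynomial time.
We use three known facts.
The first is immediate from the Chernoff bounds.

\begin{fact}\label{fact:tail}
There is a constant $C_0$ such that the following holds for $\eta\le1/10$ and $\omega_0=\lceil C_0\sqrt k\log(1/\eta)\rceil$.
If $\sum p_i\ge k+\omega_0-1$, then $\Pr[N(p)<k]\le\eta^5$.
If $\sum p_i\le k-\omega_0$, then $\Pr[N(p)\ge k]\le\eta^5$.
\end{fact}

\begin{fact}[{\cite[Theorem 4]{gz}}]\label{fact:gz}
A point on a $j$-dimensional face of a matroid polytope has at most $2j$ fractional coordinates.
\end{fact}

\begin{fact}[\cite{cvz}]\label{fact:cvz}
Let $\M$ be a matching or matroid-intersection constraint, $x\in\conv(\M)$ and $\gamma\in(0,1/2)$.
In time polynomial in the input and $1/\gamma$ one can sample $L\in\M$ with $\E[\mathbf 1_L]=(1-\gamma)x$ such that, for all $y\in[0,1]^n$ and $\xi\in[0,1]$,
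\begin{align*}
\Pr[y(L)\le(1-\xi)\nu]&\le e^{-\nu\gamma\xi^2/20}\quad\text{if }\nu\le\E[y(L)],\\
\Pr[y(L)\ge(1+\xi)\nu]&\le e^{-\nu\gamma\xi^2/20}\quad\text{if }\nu\ge\E[y(L)].
\end{align*}
\end{fact}

\section{Moment signatures}\label{sec:sig}

The first lemma bounds the error of averaging over a cell.

\begin{lemma}[Cell error]\label{lem:cell}
For $0\le t<t'$ put $\bar p_i=(t'-t)^{-1}\int_t^{t'}p_i(x)\,dx$, and
\[
\Delta\mu_S=\mu_S(t)-\mu_S(t'-),\qquad \Delta\psi_S=\psi(p_S(t))-\psi(p_S(t'-)).
\]
Then
\[
\Bigl|\int_t^{t'}f(p_S(x))\,dx-(t'-t)f(\bar p_S)\Bigr|\le(t'-t)\,\Delta\mu_S\,\Delta\psi_S .
\]
\end{lemma}

Both the averaged value and this error bound can be read from an additive sketch.

\begin{definition}[Moment sketch]
For $p\in[0,1]$ write $16p=c+y$ with $c\in\{0,\dots,16\}$ and $y\in[0,1)$.
The vector $\Mo(p)$ has a coordinate for each pair $(c',j)\ne(0,0)$ with $0\le c'\le16$ and $0\le j\le\ell$.
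That coordinate is $y^j$ if $c'=c$, where $0^0=1$, and is $0$ otherwise.
\end{definition}

Every coordinate of $\Mo(p)$ lies in $[0,16p]$.
For $\ell\ge1$, the number $p$ is a fixed linear function of the coordinates with $j\le1$.

\begin{lemma}[Moment matching]\label{lem:moment}
Let $0<\delta_0<1$, $\sum p_i\le\Lambda$ and $2^\ell\ge(16\Lambda+1)/\delta_0$.
If $\|\sum_i\Mo(p_i)-\sum_i\Mo(p'_i)\|_\infty\le\delta_0$, then $|\Pr[N(p)=j]-\Pr[N(p')=j]|\le34\delta_0$ for every $j$.
The vectors $p$ and $p'$ may have different lengths.
\end{lemma}

The next theorem is the only stochastic input to our algorithms, apart from submodularity and the evaluation of $V$.
It does not involve $\F$.

\begin{theorem}[Signatures]\label{thm:sig}
Let $\eta\in(0,1/10]$ and let $0\le r\le1/\eta$ be an integer.
There are $\delta=\eta^{\Theta(1)}<1$,
\[
D=O\Bigl(\bigl(1+(r+1)^{1/2}\eta^{-1/2}k^{-1/4}\bigr)\log^3(1/\eta)\Bigr),
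\]
and a list of maps $\sigma:[n]\to\mathbb Q_{\ge0}^D$, computable in time $2^{O(D)}\poly(|I|)$, with the following property.
For every $S^*\subseteq[n]$, some listed $\sigma$ satisfies $\|\sigma(S^*)\|_1\le1$ and
\[
\|\sigma(S)-\sigma(S^\circ)\|_1\le\delta\quad\Longrightarrow\quad|V(S)-V(S^\circ)|\le\eta V(S^*)
\]
for all $S\subseteq[n]$ and all $S^\circ\subseteq S^*$ with $|S^*\setminus S^\circ|\le r$.
\end{theorem}

\section{Creating slack}\label{sec:slack}

Let $H$ be a finite set with $d$ linear orders.
For $J\subseteq H$, let $P_l(J)$ be the set of elements that strictly precede all of $J$ in order $l$; in particular $P_l(\emptyset)=H$.
Let $G(J)$ be the set of elements that lie in at least two of the sets $P_l(J)$.

\begin{lemma}[Few doubly exposed elements]\label{lem:slack}
Let $w\ge0$ be weights with $w(H)\le1$, and let $\beta>0$.
There is $J\subseteq H$ with
\[
|J|\le d,\qquad w(J)\le\beta,\qquad |G(J)|\le\kappa_d/\beta .
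\]
\end{lemma}

We apply the lemma to the heavy items of an optimum, ordered by decreasing cost in each constraint.
The set $J$ is discarded and $G(J)$ is enumerated.

\section{Packing realization}\label{sec:pack}

Pure packing is the case in which $\M$ is the free matroid.
Apply Theorem~\ref{thm:sig} with $\eta=\eps^2/(10d)$ and $r=d$.
For a large absolute integer $C$, set
\[
\beta=\frac{\eps}{1+\eps},\qquad g=\Bigl\lfloor\frac{\kappa_d}{\beta}\Bigr\rfloor,\qquad
\gamma=\frac{\delta}{10},\qquad\rho=\Bigl(\frac{\gamma}{D+d}\Bigr)^{C},\qquad q=\Bigl\lceil\frac1\rho\Bigr\rceil .
\]
Then $g\le\kappa_d/\eps+d$, and $D$, $1/\gamma$ and $q$ are $\poly(d/\eps)$.

Fix a listed $\sigma$ and delete the items with $\|\sigma_i\|_1>1$.
A remaining item is \emph{heavy} if $\|\sigma_i\|_1>\rho$, and \emph{light} otherwise.
The \emph{type} of a heavy item is $\sigma_i$ with each coordinate rounded down to a multiple of $\gamma/(qD)$.
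There are $2^{\poly(d/\eps)}$ types.
Replacing at most $q$ items by items of the same types changes the signature by at most $\gamma$ in $\ell_1$.

\begin{lemma}[Kernel]\label{lem:kernel}
Given $s\in\mathbb Z_{\ge0}^d$, one can compute a set $K(s)$ of $2^{\poly(d/\eps)}$ heavy items, in time $2^{\poly(d/\eps)}\poly(|I|)$, with the following property.
Let $S^\circ\in\M$ have $\|\sigma(S^\circ)\|_1\le1$.
Let $L$ be its light part, and let $G,R$ partition its heavy part.
Suppose each $j\in R$ has $a_{lj}>s_l$ for at most one $l$.
Then there are $R'\subseteq K(s)\setminus G$, with the same multiset of types as $R$, and $L^\circ\subseteq L$ such that
\[
G\cup R'\cup L^\circ\in\M,\qquad a(R')\le a(R)+s,\qquad\|\sigma(L\setminus L^\circ)\|_1\le\gamma .
\]
\end{lemma}

\begin{lemma}[Light rounding]\label{lem:light}
Let $\M'$ be a side constraint on light items.
Given $x\in\conv(\M')$ with $a(x)\le c$ and $\|\sigma(x)\|_1\le2$, one can find $L'\in\M'$ with $a(L')\le c$ and $\|\sigma(L')-\sigma(x)\|_1\le5\gamma$.
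The time is polynomial in the input and $d/\eps$.
The procedure is deterministic for a matroid, and otherwise succeeds with probability at least $2/3$.
\end{lemma}

A \emph{guess} consists of
\begin{itemize}[itemsep=0pt]
\item a listed map $\sigma$ and a vector $s$ with $s_l\in\{0,a_{l1},\dots,a_{ln}\}$;
\item a set $R'\subseteq K(s)$ with $|R'|\le q$;
\item a budget $c\le b$ with each $c_l\in\{0\}\cup\{(1-\gamma)^{-j}:j=0,1,\dots\}$;
\item a target $z\in[0,1]^D$ whose coordinates are multiples of $\gamma/D$.
\end{itemize}
There are $2^{\poly(d/\eps)}|I|^{O(d)}$ guesses.
For a set $B\in\M$ of heavy items, let $\M_B$ consist of the sets $L'$ of light items with $B\cup L'\in\M$.
This is a side constraint of the same kind as $\M$, so the following LP is solvable in polynomial time:
\begin{equation}\label{eq:lp}
x\in\conv(\M_B),\qquad a(x)\le c,\qquad\|\sigma(x)-z\|_\infty\le\gamma/D .
\end{equation}

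\begin{algorithm}[ht]
\caption{Top-$k$ sum under packing and a side constraint}\label{alg}
\begin{algorithmic}[1]
\For{each guess $(\sigma,s,R',c,z)$}
 \For{each set $G$ of at most $g$ heavy items, disjoint from $R'$, with $G\cup R'\in\M$}
  \State If~\eqref{eq:lp} is feasible for $B=G\cup R'$, round a solution to $L'$ by Lemma~\ref{lem:light}
  \State Record $G\cup R'\cup L'$ if it was produced and lies in $\F$
 \EndFor
\EndFor
\State \Return a recorded set of largest value, or $\emptyset$ if there is none
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives Theorem~\ref{thm:side}.
For pure packing, the LP does not depend on $G$.
We then compute $L'$ first and replace the inner loop by meet in the middle, which gives Theorem~\ref{thm:packing}.

\section{Path and exact-sum realization}\label{sec:paths}

Theorem~\ref{thm:paths} uses signatures with $r=0$, for which $D\log(1/\eps)=O(\Xi)$.
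In a DAG we build paths by repeated doubling and keep a cheapest path for each rounded signature.
There are only $O(\log n)$ rounds, so a coarse geometric grid suffices.
On an exact-sum family we round the signatures to integers and query every target, as in~\cite{chen,liu}.

Knapsack is a special case of the path problem.
Take a chain with two parallel arcs per item, one carrying $X_i$ and the cost of $i$, the other carrying zero value and zero cost.
Negating the costs gives covering knapsack.

\section{Limits in two dimensions}\label{sec:limits}

\begin{theorem}\label{thm:limits}
Fix $k\ge1$ and $\eps\le1/4$, and let $m=\lfloor1/\eps\rfloor-1$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item With a matroid and two packing constraints, any algorithm that solves Problem~\ref{pr} with probability $2/3$ needs $\Omega(n^{m-1})$ independence queries.
\item Deciding whether $m$ of $n$ given integers have a prescribed sum reduces to Problem~\ref{pr} on $n$ items with two packing constraints.
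\end{enumerate}
\end{theorem}

By (i), the exponent in Theorem~\ref{thm:side} is optimal for $d=2$ up to an additive constant.
Part (ii) is the standard reduction~\cite{ks,bkw} combined with the sparse lotteries of~\cite{liu}.
It shows that a coefficient below $1/2$ in Theorem~\ref{thm:packing} for $d=2$ would lower the coefficient in the meet-in-the-middle exponent $m/2$ for $m$-SUM.

\section{Instantiations}

Table~\ref{tab} lists the resulting guarantees.
Every concrete exact-sum family tabulated in~\cite{liu} now has an EPTAS for maximization, randomized in the case of matchings.
Maximization over matroid bases, such as spanning trees, is also covered, because $V$ is monotone.

\begin{table}[ht]
\centering\small
\caption{Guarantees for all $k$. The exponent rows suppress a factor $2^{\poly(d/\eps)}|I|^{O(d)}$, and the bounds from~\cite{liu} are for fixed $d$.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
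\toprule
Family & Liu~\cite{liu} & This paper\\
\midrule
Knapsack; covering knapsack (min) & $n^{O(1/\eps^{26})}$ & $2^{\tilde O(1/\sqrt\eps)}\poly(|I|)$\\
Packing, $d=2$ & $n^{O(1/\eps^{26})}$ & $n^{1/(2\eps)}$\\
Packing, $d=3$ & $n^{O(1/\eps^{26})}$ & $n^{3/(4\eps)}$\\
Packing, any $d$ & $n^{O(1/\eps^{26})}$ & $n^{(d+2)/(4\eps)}$\\
Matroid and one knapsack & --- & EPTAS\\
Matroid and two knapsacks & --- & $n^{1/\eps}$, optimal\\
Matchings & PTAS & randomized EPTAS\\
Matchings or two matroids, one knapsack & --- & randomized EPTAS\\
DAG paths & $n^{O(1/\eps^6)}$ & $2^{\tilde O(1/\sqrt\eps)}\poly(|I|)$\\
Any exact-sum family & $n^{O(1/\eps^6)}$ & $n^{\tilde O(1/\sqrt\eps)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and open problems}

The stochastic Top-$k$ sum has an EPTAS under one budget, even with a matroid, matching or matroid-intersection constraint.
With more budgets, the exponent is linear in $1/\eps$ and is governed by a combinatorial statement about $d$ orders.
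We do not claim that $\kappa_d$ is best possible for $d\ge3$, and we have not optimized the factor $2^{\poly(d/\eps)}$.
Our arguments leave two questions unanswered.
\begin{itemize}[itemsep=2pt]
\item Do the same exponents hold for minimization under $d\ge2$ covering constraints? Discarding items creates no slack there.
\item Is there an EPTAS for minimization over perfect matchings? Our rounding uses downward closure.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:sig}}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $p^+=p_S(t)$ and $p^-=p_S(t'-)$.
Since $\nabla f$ is nonincreasing, every $p$ with $p^-\le p\le p^+$ satisfies
\[
\nabla f(p^+)\cdot(p-p^-)\le f(p)-f(p^-)\le\nabla f(p^-)\cdot(p-p^-).
\]
Both bounds are affine in $p$.
Hence $f(\bar p_S)$ and the average of $f(p_S(x))$ over the cell lie in a common interval of length
\[
(\nabla f(p^-)-\nabla f(p^+))\cdot(\bar p_S-p^-).
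\]
Let $Y_j$ be the $j$-th largest value in $S$, or $0$ if $|S|<j$.
Then
\begin{equation}\label{eq:psi}
\Delta\psi_S=\Pr[t<Y_k<t']+\Pr[t<Y_{k+1}<t'].
\end{equation}
The difference $\partial_if(p^-)-\partial_if(p^+)$ is the probability that the $k$-th largest value in $S\setminus\{i\}$ lies in $(t,t')$.
That value is always $Y_k$ or $Y_{k+1}$, so the difference is at most $\Delta\psi_S$.
Finally, $\|\bar p_S-p^-\|_1\le\Delta\mu_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Fix a complex $z$ with $|z|=1$ and put $v=(z-1)/16$, so $|v|\le1/8$.
A parameter with $16p=c+y$ contributes the factor $u_c+yv$ to $\E[z^{N(p)}]$, where $u_c=1+cv$.
Each such factor has modulus at most $1$.

Fix $c$.
Let $P(u)=\prod(u+y_iv)$ and $P'(u)=\prod(u+y'_iv)$, over the parameters with this $c$.
For $c\ge1$ the numbers of factors are equal, being integers at distance at most $\delta_0$.
For $c=0$ we equalize them by adding zero parameters, which does not change the laws.

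Let $s_j=\sum y_i^j$ and $s'_j=\sum(y'_i)^j$.
Then $|s_j-s'_j|\le\delta_0$ for $1\le j\le\ell$, and $|s_j-s'_j|\le\max(s_1,s'_1)\le16\Lambda+1$ for all $j\ge1$.
If $|u|\ge1/4$, expanding the logarithm gives $P(u)=P'(u)e^\zeta$ with
\[
|\zeta|=\Bigl|\sum_{j\ge1}\frac{(-1)^{j+1}}j\Bigl(\frac vu\Bigr)^j(s_j-s'_j)\Bigr|\le\delta_0+2^{-\ell}(16\Lambda+1)\le2\delta_0 .
\]
Suppose also that $|P(u)|,|P'(u)|\le1$.
Then $|P'(u)e^{\lambda\zeta}|\le1$ for $\lambda\in[0,1]$, and integrating the derivative in $\lambda$ gives $|P(u)-P'(u)|\le2\delta_0$.

This applies at $u=u_c$ when $|u_c|\ge1/4$.
It also applies on the circle $|u|=1/4$, where every factor has modulus at most $3/8$.
By the maximum modulus principle the bound therefore holds at $u_c$ when $|u_c|<1/4$ as well.

Multiplying over the $17$ values of $c$, the two generating functions differ by at most $34\delta_0$ on the unit circle.
Cauchy's formula gives the same bound for their coefficients.
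\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
If $V(S^*)=0$, the map $\sigma_i=\mathbf 1[\E X_i>0]$ works.
Otherwise $V(S^*)$ lies between $\max_{i\in S^*}\E X_i$ and $n$ times that number.
So one of the numbers $W=2^j\E X_i$, with $i\in[n]$ and $0\le j\le\lceil\log n\rceil$, satisfies $V(S^*)\le W\le2V(S^*)$.
The list ranges over all choices of $W$ and of the parameters below.

We may assume that $1/\eta$ is an integer, and it suffices to prove an error of $O(\eta)W$.
We construct a map with $\|\sigma(S^*)\|_\infty\le\eta^{-O(1)}$ for which $\|\sigma(S)-\sigma(S^\circ)\|_\infty\le\delta_0$ implies this error, where $\delta_0$ is a large constant power of $\eta$.
Dividing the map by $D\eta^{-O(1)}$ gives the stated normalization.

\medskip\noindent\textbf{Case $k\ge\eta^{-2}$.}
For $T\ge0$ and $\theta\in[0,1]$, accept item $i$ if $X_i>T$, and accept it with an independent probability $\theta$ if $X_i=T$.
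Let $u_i$ be its acceptance probability, and let $v_i=Tu_i+\E(X_i-T)_+$ be its expected accepted value.
We claim that $u(S)\le(1+\eta)k$ implies
\begin{equation}\label{eq:large}
(1-3\eta)\,v(S)\le V(S)\le v(S)+T(k-u(S)).
\end{equation}
The upper bound follows from $\Topk(S)\le kT+\sum_{i\in S}(X_i-T)_+$.
For the lower bound, note that when $A$ items are accepted, the best $k$ carry at least a fraction $\min(1,k/A)$ of their sum.
Let $A_i$ count the accepted items of $S\setminus\{i\}$.
By independence,
\[
V(S)\ge\sum_{i\in S}v_i\,\E\min\Bigl(1,\frac k{1+A_i}\Bigr)\ge\sum_{i\in S}v_i\Bigl(1-\frac{\E(1+A_i-k)_+}k\Bigr).
\]
The mean and variance of $A_i$ are at most $(1+\eta)k$.
Hence $\E(1+A_i-k)_+\le1+\eta k+\sqrt{2k}\le3\eta k$, which proves~\eqref{eq:large}.

If $\mu_{S^*}(0)\le k$, take $T=\theta=0$.
Otherwise let $T$ be the least $t$ with $\mu_{S^*}(t)\le k$.
This is an input atom, and some $\theta\in\{0,1/n,\dots,1\}$ gives $u(S^*)\in[k-1,k]$.
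In both cases~\eqref{eq:large} gives $v(S^*)\le2W$, and $Tu(S^*)\le v(S^*)$ gives $kT\le3W$.

Set $\sigma_i=(u_i/k,v_i/W)$.
If $\|\sigma(S)-\sigma(S^\circ)\|_\infty\le\eta$, then $u(S)\le(1+\eta)k$, and either $T=0$ or $|k-u(S)|\le r+1+\eta k\le3\eta k$.
By~\eqref{eq:large}, $V(S)$ is within $O(\eta)W$ of $v(S^\circ)$.
This applies in particular to $S=S^\circ$, which finishes this case.

\medskip\noindent\textbf{Case $k<\eta^{-2}$.}
Let $M=W/\eta$.
Round each value in $[0,M]$ down to a multiple of $\eta W/k$, and leave larger values unchanged.
Every $V(S)$ decreases by at most $\eta W$, so we work with the rounded laws.
Write $\mu=\mu_{S^*}$.
From $W\ge V(S^*)\ge M(1-e^{-\mu(M-)})$ we get $\mu(M-)\le2\eta$.

\emph{The cells.}
Put $\omega=\omega_0+r$, with $\omega_0$ from Fact~\ref{fact:tail}, and $h=\lceil\sqrt{\omega/(k\eta)}\,\rceil$.
For $j=0,\dots,2h$, let $t_j$ be the least $t\in[0,M)$ with $\mu(t)\le k+\omega-j\omega/h$, or $M$ if there is none.
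Then $t_0<M$.
Each $t_j$ is a multiple of $\eta W/k$, so there are $\eta^{-O(h)}$ possible sequences.

Cut $[t_0,M)$ at all $t_j$ and at all points $\frac W{kh}(1+1/h)^j$, $j\ge0$.
This gives $O(h\log(1/\eta))$ cells $[t,t')$, each with
\begin{equation}\label{eq:width}
t'-t\le\frac W{kh}+\frac th .
\end{equation}
A cell with $t\ge t_{2h}$ has $\mu(t)\le k-\omega$; call it \emph{sparse}.
Every other cell lies between consecutive points $t_j$, and so has $\Delta\mu_{S^*}\le\omega/h$.
Both inequalities pass to subsets of $S^*$.

\emph{The map.}
Let $\Lambda=k+\omega$ and choose $\ell=O(\log(1/\eta))$ as in Lemma~\ref{lem:moment}.
The vector $\sigma_i$ consists of
\begin{itemize}[itemsep=0pt]
\item $\Mo(p_i(t))$, $\Mo(p_i(t'-))$ and $\Mo(\bar p_i)$ for every cell $[t,t')$;
\item $p_i(M)$ and $\tau_i/W$, where $\tau_i=\E(X_i-M)_+$;
\item if $t_0>0$, the number $p_i(t_0-)/Z$, where $Z=\lceil\mu(t_0-)\rceil\in[n]$.
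\end{itemize}
Its dimension is $O(h\log^2(1/\eta))$, and the list has $\eta^{-O(h)}\poly(n)$ entries.
Since $\omega=O((r+1)\sqrt k\log(1/\eta))$, both bounds are as claimed.
The moment coordinates of $\sigma(S^*)$ are at most $16\mu(t_0)\le16\Lambda$.
The others are at most $2$; for $\tau$ this is shown next.

Now let $\|\sigma(S)-\sigma(S^\circ)\|_\infty\le\delta_0$, allowing $S=S^\circ$.
We estimate~\eqref{eq:cake} on three ranges.

\emph{Above $M$.}
For $x\ge M$ we have $\mu_S(x)\le3\eta$, and so
\[
(1-2\eta)\mu_S(x)\le1-e^{-\mu_S(x)}\le f(p_S(x))\le\mu_S(x).
\]
The integral over $[M,\infty)$ thus lies between $(1-2\eta)\tau(S)$ and $\tau(S)$.
For $S^*$ this gives $\tau(S^*)\le2W$.
For $S$ it follows that the integral is within $O(\eta)W$ of $\tau(S^\circ)$.

\emph{Below $t_0$.}
If $t_0>0$, then $\mu(t_0-)\ge\Lambda$ and $Z\le2\mu(t_0-)$.
Hence
\[
\mu_S(t_0-)\ge\mu(t_0-)-r-\delta_0Z\ge(1-2\delta_0)\Lambda-r\ge k+\omega_0-1 .
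\]
By Fact~\ref{fact:tail}, the integral over $[0,t_0)$ is within $kM\eta^5\le\eta W$ of $kt_0$.

\emph{Between $t_0$ and $M$.}
Summing over the cells, put
\[
\widehat V(S)=\sum(t'-t)f(\bar p_S),\qquad\Gamma(S)=\sum(t'-t)\,\Delta\mu_S\,\Delta\psi_S .
\]
By Lemma~\ref{lem:cell}, the integral over $[t_0,M)$ is within $\Gamma(S)$ of $\widehat V(S)$.

We first bound $\Gamma(S^\circ)$.
By Fact~\ref{fact:tail}, the sparse cells contribute at most $M\cdot k\cdot2\eta^5\le\eta W$.
By~\eqref{eq:psi},
\[
\sum\Delta\psi_{S^\circ}\le2,\qquad\sum t\,\Delta\psi_{S^\circ}\le\E[Y_k+Y_{k+1}]\le\frac{2V(S^\circ)}k\le\frac{2W}k .
\]
With~\eqref{eq:width}, the other cells therefore contribute at most $\frac\omega h\cdot\frac{4W}{kh}\le4\eta W$.
Thus $\Gamma(S^\circ)\le5\eta W$.

Finally we compare $S$ with $S^\circ$ in one cell.
The sketches give $|\Delta\mu_S-\Delta\mu_{S^\circ}|=O(\delta_0)$.
Both $f$ and $\psi$ are determined by $\Pr[N=j]$ for $j\le k$.
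So Lemma~\ref{lem:moment} gives $|f(\bar p_S)-f(\bar p_{S^\circ})|=O(k^2\delta_0)$ and $|\Delta\psi_S-\Delta\psi_{S^\circ}|=O(k\delta_0)$.
Moreover $\Delta\mu_{S^\circ}\le\Lambda$, $\Delta\psi_S\le2$, and the cells have total length at most $W/\eta$.
As $k,\Lambda\le\eta^{-O(1)}$, our choice of $\delta_0$ ensures $|\widehat V(S)-\widehat V(S^\circ)|\le\eta W$ and $\Gamma(S)\le6\eta W$.

Altogether, $V(S)$ and $V(S^\circ)$ are both within $O(\eta)W$ of $kt_0+\widehat V(S^\circ)+\tau(S^\circ)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:slack}}

\begin{proof}
For $d=1$ take $J=\emptyset$.
Let $d\ge2$.
Keeping only the first element of $J$ in each order leaves all $P_l(J)$ unchanged, so we may ignore the condition $|J|\le d$.

Put $\theta=\beta/\kappa_d$ and $U=\{x\in H:w_x\le\theta\}$.
Since $|H\setminus U|\le(1-w(U))/\theta$, it suffices to find $J\subseteq U$ with
\begin{equation}\label{eq:goal}
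w(J)\le\kappa_d\theta,\qquad|G(J)\cap U|\le w(U)/\theta .
\end{equation}
Assume $U\ne\emptyset$, and restrict all orders and all sets $P_l$ and $G$ to $U$.
For $d=2$, let $J$ consist of the first element in order $1$.
Then $P_1(J)=\emptyset$, so $G(J)=\emptyset$.
For $d\ge3$ we give one construction for each term in the definition of $\kappa_d$.

\emph{Weight $(d/2+1)\theta$.}
If $w(U)\le d\theta/2$, take $J=U$.
Otherwise define, for $z\in[0,1]^U$,
\[
\Phi(z)=\sum_{l=1}^d\sum_{x\in U}\ \prod_{y\preceq_lx}(1-z_y).
\]
This function is nonincreasing, and $\Phi(\mathbf 1_J)=\sum_l|P_l(J)|\ge2|G(J)|$.
Start with all coordinates equal to $p=d\theta/(2w(U))$.
Then $w(z)=d\theta/2$ and $\Phi(z)\le d/p=2w(U)/\theta$.

We apply pipage rounding~\cite{as}.
First raise the coordinates of weight zero to $1$.
If $z_x$ and $z_y$ are fractional, moving in the direction $w_ye_x-w_xe_y$ preserves $w(z)$.
The function $\Phi$ is concave on this line, because it is multilinear with nonnegative mixed second derivatives.
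So we can make one of the two coordinates integral without increasing $\Phi$.
When at most one fractional coordinate remains, raise it to $1$.
The resulting set has weight at most $d\theta/2+\theta$, and $2|G(J)|\le2w(U)/\theta$.

\emph{Weight $(d-3/2)\theta$.}
For each $l\ge4$ put the first element of order $l$ into $J$.
This costs at most $(d-3)\theta$ and makes $P_l(J)$ empty.
We spend at most $3\theta/2$ on the first three orders.

For $l\le3$, let $x_l$ be the first element of weight at most $\theta/2$ in order $l$, and let $Z_l$ be the set of its predecessors.
If there is no such element, omit $x_l$ below and let $Z_l=U$.
Let $B$ be the set of elements in at least two of $Z_1,Z_2,Z_3$.
These have weight above $\theta/2$, so $|B|\le2w(U)/\theta$.

If $B=\emptyset$, add $x_1,x_2,x_3$ to $J$; then $G(J)=\emptyset$.
Otherwise say that $x$ \emph{beats} $y$ if $x$ precedes $y$ in at least two of the three orders.
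This is a tournament on $B$, so some $y\in B$ is beaten by at most $|B|/2$ elements of $B$.
By symmetry assume $y\in Z_1\cap Z_2$, and add $y$ and $x_3$ to $J$.
For each $l\le3$, every element of $P_l(J)$ lies in $Z_l$ and precedes $y$ in order $l$.
Hence every element of $G(J)$ lies in $B$ and beats $y$.
So $|G(J)|\le|B|/2$, which gives~\eqref{eq:goal}.
\end{proof}

\section{Proofs for Section~\ref{sec:pack}}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We can describe $\M$ by matroids on ground sets $E_v$, with each item in one or two of them, so that $S\in\M$ exactly when every $S\cap E_v$ is independent.
For matchings, use a rank-one uniform matroid at each vertex.

\emph{Classes.}
A class is specified by a type, an index $e\in[d]$, and integers $m_l\in\{0,\dots,q\}$ for $l\ne e$.
It contains the heavy items $i$ of that type with $a_{li}\le m_ls_l/q$ for all $l\ne e$.
The \emph{price} of $i$ in this class is $a_{ei}$.
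There are $2^{\poly(d/\eps)}$ classes.

For $j\in R$, choose $e$ so that $a_{lj}\le s_l$ for all $l\ne e$, and choose the least $m_l$ for which the class contains $j$.
Any member $i$ of this class whose price is at most that of $j$ satisfies
\begin{equation}\label{eq:cost}
a_i\le a_j+s/q .
\end{equation}

\emph{Representatives}~\cite{hw}.
Let $q'=\lceil2q/\gamma\rceil$ and $Q=q+q'$.
For each class build a search tree of depth $2Q$.
A node holds independent sets $B_v\subseteq E_v$, all empty at the root.
It selects a cheapest member $i$ of the class outside $\bigcup_v\mathrm{span}_v(B_v)$, if there is one, and puts $i$ into $K(s)$.
For each $v$ with $i\in E_v$, it has a child in which $i$ is added to $B_v$.
Each tree has fewer than $2^{2Q+1}$ nodes, which gives the size and time bounds.

Let $B\in\M$ with $|B|\le Q$, let $j\in B$ belong to the class, and put $A=B\setminus\{j\}$.
Walk down the tree while maintaining $B_v\subseteq\mathrm{span}_v(A\cap E_v)$ for all $v$.
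At each such node $j$ is eligible, so the selected item $i$ has price at most that of $j$.
If $i\in\mathrm{span}_v(A\cap E_v)$ for some $v$, move to the child for $v$.
The depth is $\sum_v|B_v|\le2|A|<2Q$, so the walk stops at an item $i$ that lies in none of these spans.
Then $i\notin A$ and $A\cup\{i\}\in\M$.

\emph{Exchanges.}
Let $L_0$ consist of the $q'$ items of $L$ with the largest $\|\sigma_i\|_1$, or all of $L$ if $|L|<q'$.
Since $|G\cup R|\le q$, the set $G\cup R\cup L_0$ has at most $Q$ items.
Replace the items of $R$ one at a time as above, each within its class.
This yields $R'\subseteq K(s)\setminus G$ with the same types as $R$ and with $G\cup R'\cup L_0\in\M$.
By~\eqref{eq:cost}, $a(R')\le a(R)+s$.

In matroid $v$, augment $(G\cup R'\cup L_0)\cap E_v$ from the independent set $(G\cup L)\cap E_v$.
This adds all but at most $|R'\cap E_v|$ items of $(L\setminus L_0)\cap E_v$.
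Obtain $L^\circ$ from $L$ by deleting every item that is left out for some $v$.
Then $G\cup R'\cup L^\circ\in\M$.
At most $2q$ items were deleted, each of norm at most $1/q'$, so their total norm is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
For a matroid, compute a vertex of
\[
\{y\in\conv(\M'):\sigma(y)=\sigma(x),\ a(y)=a(x)\}.
\]
It lies on a face of $\conv(\M')$ of dimension at most $D+d$.
By Fact~\ref{fact:gz}, rounding it down changes the signature by at most $2(D+d)\rho\le\gamma$.
Rounding down preserves independence and the budgets.

In the other cases let $\theta=\gamma^3/(240d)$, and delete the items with $a_{li}>\theta c_l$ for some $l$.
Their total $x$-mass is at most $d/\theta$, so the signature changes by at most $d\rho/\theta\le\gamma$.
Apply Fact~\ref{fact:cvz} to the remaining vector.
The factor $1-\gamma$ changes the expected signature by at most $2\gamma$.

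A budget $c_l=0$ now holds automatically.
For $c_l>0$, use the coefficients $a_{li}/(\theta c_l)$ with $\nu=(1-\gamma)/\theta$ and $\xi=\gamma$.
The budget fails with probability at most $e^{-\gamma^3/(40\theta)}\le1/(6d)$.

For a signature coordinate, divide the coefficients by $\rho$ and put $t=\gamma/(D\rho)$.
The mean $m$ is at most $2/\rho$.
Use $\nu=\max(m,t)$ and $\xi=t/\nu$; the lower tail matters only if $m\ge t$.
A deviation from $m$ of more than $2t$ then has probability at most
\[
2\exp\bigl(-\gamma^3/(40D^2\rho)\bigr)\le1/(6D).
\]
So with probability at least $2/3$ all budgets hold and the total deviation is at most $2tD\rho=2\gamma$.
The three errors sum to at most $5\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
The inner loop of Algorithm~\ref{alg} has at most $(n+1)^g$ iterations, which gives the running time.
For correctness, assume $\OPT>0$.
Let $S^*$ be optimal and let $\sigma$ be its map from Theorem~\ref{thm:sig}.
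Let $H$ and $L$ be the heavy and light parts of $S^*$.
Then $|H|\le q$.

List $S^*$ in any order, and let $w_j$ be the marginal value of $j$ over its predecessors, divided by $\OPT$.
Then $w(S^*)=1$, and submodularity gives $V(S^*\setminus J)\ge(1-w(J))\OPT$ for every $J\subseteq S^*$.

Apply Lemma~\ref{lem:slack} to $H$, where order $l$ is by nonincreasing $a_{lj}$.
Put
\[
G=G(J),\qquad R=H\setminus(G\cup J),\qquad S^\circ=S^*\setminus J,\qquad s_l=\max(\{0\}\cup\{a_{lj}:j\in J\}).
\]
Then $|G|\le g$, $s\le a(J)$ and $V(S^\circ)\ge(1-\beta)\OPT$.
An item $j\in H$ with $a_{lj}>s_l$ belongs to $P_l(J)$.
For $j\in R$ this happens for at most one $l$.
Lemma~\ref{lem:kernel} therefore supplies $R'$ and $L^\circ$.

Some guess contains these $\sigma$, $s$ and $R'$, a budget with $(1-\gamma)a(L^\circ)\le c\le a(L^\circ)$, and a target with $\|(1-\gamma)\sigma(L^\circ)-z\|_\infty\le\gamma/D$.
For this guess and this $G$, the point $(1-\gamma)\mathbf 1_{L^\circ}$ satisfies~\eqref{eq:lp}.
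Every solution $x$ of that LP has $\|\sigma(x)-\sigma(L^\circ)\|_1\le3\gamma$.
When Lemma~\ref{lem:light} succeeds, its output satisfies
\[
a(L')\le a(L),\qquad\|\sigma(L')-\sigma(L)\|_1\le5\gamma+3\gamma+\gamma=9\gamma .
\]
The set $S=G\cup R'\cup L'$ lies in $\M$, and
\[
a(S)\le a(G)+a(R)+s+a(L)\le a(S^*)\le b .
\]
Its heavy part has the same types as that of $S^\circ$, so $\|\sigma(S)-\sigma(S^\circ)\|_1\le10\gamma=\delta$.
Since $|J|\le d$, Theorem~\ref{thm:sig} gives
\[
V(S)\ge(1-\beta-\eta)\OPT\ge(1-\eps)\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
For the free matroid, \eqref{eq:lp} does not depend on $B$.
For each guess compute $L'$ once, deterministically, and put $b'=b-a(R')-a(L')$.

Next enumerate an index $t\in\{0,\dots,n\}$ and two multisets of at most $\lceil g/2\rceil$ types each.
List all sets $G_1\subseteq\{1,\dots,t\}\setminus R'$ of heavy items with the first multiset of types.
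List all sets $G_2\subseteq\{t+1,\dots,n\}\setminus R'$ of heavy items with the second.
Search for a pair with $a(G_1)\le b'-a(G_2)$.
If there is one, record $G_1\cup G_2\cup R'\cup L'$ for one such pair.
Return the best recorded set.

The search is a dominance problem on $N\le2n^{\lceil g/2\rceil}$ points in dimension $d$.
Multidimensional divide and conquer solves it with $N(2\log N)^{O(d)}$ operations~\cite{bentley}.
As $\lceil g/2\rceil\le\kappa_d/(2\eps)+O(d)$, the time is as claimed.

Consider the guess and the set $G$ from the preceding proof, so $a(G)\le b'$.
Splitting $G$ at its median index shows that one of the searches succeeds with multisets whose union is the multiset of types of $G$.
The set recorded by that search is feasible, and its heavy part has the same types as that of $S^\circ$.
The preceding bound on the value uses only these types and $L'$, so it applies to this set.
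\end{proof}

\section{Proofs for Sections~\ref{sec:paths} and~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Apply Theorem~\ref{thm:sig} with $\eta=\eps/10$ and $r=0$, and run the procedures below for every listed map.
Let $S^*$ be a maximizer or a minimizer, and let $\sigma$ be its map.
It suffices to produce a feasible candidate $S$ with $\|\sigma(S)-\sigma(S^*)\|_1\le\delta$, since we return the best candidate.

(i) Obtain $\sigma'$ by zeroing all entries smaller than $\delta/(4nD)$.
This changes the signature of any set by at most $\delta/4$.
Put $J=\lceil\log n\rceil$ and $\xi=\delta/(4(J+1))$.
Two vectors lie in the same \emph{box} if, in each coordinate, they are both zero or lie in the same interval $[(1+\xi)^i,(1+\xi)^{i+1})$.
Write the linear inequality as an upper bound on cost; costs may have either sign.

Level $0$ considers empty paths and single arcs.
Level $j+1$ considers all concatenations of two paths stored at level $j$; these are paths because the graph is acyclic.
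At each level, discard the paths with $\|\sigma'\|_1>2$, and store a cheapest path for each pair of endpoints and each box.

By induction, every subpath of $S^*$ with at most $2^j$ arcs has a stored counterpart at level $j$ with the same endpoints, no larger cost, and $\sigma'$ within a factor $(1+\xi)^{j+1}$ in every coordinate.
Indeed, concatenating the counterparts of its two halves preserves the previous factor, and choosing within a box costs one more factor $1+\xi$.
That concatenation is not discarded, because $(1+\xi)^{J+1}\le1+\delta/2$.
At level $J$ we obtain a feasible path whose signature is within $\delta/2+2\cdot\delta/4=\delta$ of $\sigma(S^*)$.

There are $(\log n/\eps)^{O(D)}$ boxes.
For any constant $c$ we have $(\log n)^{cD}\le(cD)^{2cD}+O(n)$, by comparing $\log n$ with $(cD)^2$.
The total time is therefore $2^{O(D\log(1/\eps))}\poly(|I|)$, as claimed.

(ii) Replace each entry $y$ of each $\sigma_i$ by the integer $\lfloor\min(y,3)\,nD/\delta\rfloor$.
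Encode the $D$ integers of an item as digits in a base larger than $3n^2D/\delta$, so that sums have no carries.
Query all $(nD/\delta)^{O(D)}=n^{O(\Xi)}$ targets.
A set with the same total as $S^*$ contains no entry that was capped at $3$.
Hence each coordinate of its signature is within $\delta/D$ of that of $S^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Given integers $y_i\in[0,U]$ with $U\ge1$, and a target $T\in[0,mU]$, impose
\[
\sum_{i\in S}y_i\le T,\qquad\sum_{i\in S}(U-y_i)\le mU-T .
\]
Adding the inequalities shows that feasible sets have at most $m$ items.
A set of $m$ items is feasible exactly when its sum is $T$.

Let the $X_i$ be independent Bernoulli variables with parameter $p=m^{-4}$.
A set with fewer than $m$ items has value at most $(m-1)p$.
A set with $m$ items has value at least $mp-\binom m2p^2\ge p(m-\frac1{2m^2})$.
Since $\eps\le1/(m+1)$,
\[
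(1-\eps)\Bigl(m-\frac1{2m^2}\Bigr)\ge m-1+\frac1{m+1}-\frac1{2m^2}>m-1 .
\]
So a $(1-\eps)$-approximation must return a feasible set of $m$ items whenever one exists.
This proves (ii), after shifting the given integers to be nonnegative.

For (i), take $y_i=i$ and $U=n$.
Choose $T$ so that the family $\mathcal H$ of $m$-sets with sum $T$ has at least $\binom nm/(mn)=\Omega(n^{m-1})$ members.
No two members share $m-1$ items.
Hence, for any $H\in\mathcal H$, the sets of size at most $m$ outside $\mathcal H\setminus\{H\}$ form a matroid.
To check augmentation, let $A$ and $B$ be independent with $|A|=m-1$ and $|B|=m$.
Either $A\subset B$, or $B$ offers two extensions of $A$, of which at most one lies in $\mathcal H$.

In this instance $H$ is the only feasible set of $m$ items, so the algorithm must output it.
Choose $H$ uniformly from $\mathcal H$.
Queries outside $\mathcal H$ reveal nothing, and a query in $\mathcal H$ reveals only whether it equals $H$.
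An algorithm with $Q$ queries therefore succeeds with probability at most $(Q+1)/|\mathcal H|$.
\end{proof}

\end{document}
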